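\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PMR}{\Pi_{\rm MR}}
\newcommand{\eop}{\hfill$\Box$}
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of the Existence and Approximation Theorems for Constrained Risk-Sensitive Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns discounted, infinite-horizon, constrained risk-sensitive Markov decision processes (CRSMDPs) with finitely many states and actions. Kumar, Bhat, Kavitha and Hemachandra proved that a feasible CRSMDP has a solution among Markovian randomized policies, and that it is approximated by two finite-horizon problems, one with tightened and one with relaxed constraints. We give a short, self-contained proof of all three of their theorems under the original hypotheses. One lemma takes the place of their twelve auxiliary results. It comes from enclosing the total cost of each trajectory in nested intervals, whose upper and lower endpoints produce exactly the tightened and relaxed constraints. Each theorem then follows in a few lines, without value recursions, matrix estimates or limits of feasible regions.
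\end{abstract}

\section{Introduction}\label{sec_intro}

In a Markov decision process (MDP), a controller observes a state, chooses an action and pays an immediate cost, after which the system moves to a random new state. A risk-neutral controller judges a policy by the mean of the total discounted cost, called the \textbf{standard discounted cost}. A risk-sensitive controller, following Howard and Matheson \cite{HM}, uses the mean of an exponential of the total, called the \textbf{risk-sensitive (RS) cost}. In a constrained risk-sensitive MDP (CRSMDP), an RS cost is minimized subject to bounds on costs of both kinds.

For unconstrained RS problems, Jaquette \cite{Jaq} found that a stationary optimal policy may not exist, although one that is stationary from some epoch onwards does. B\"auerle, Pitera and Stettner \cite{BPS} recently gave a detailed proof of the latter fact. Approximation by discarding the tail of the cost was studied in \cite{CM,KBKH19}.

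For constrained problems, the risk-neutral theory is developed in \cite{FS,Alt}. Kadota, Kurano and Yasuda \cite{KKY} treat expected-utility constraints by Lagrangian methods. Under an RS constraint, Markovian policies can be worse than history-dependent ones \cite{GM}, so the class of policies is an essential part of the problem.

The closest work to ours is that of Kumar, Bhat, Kavitha and Hemachandra \cite{KBKH}, to whom the theorems below are due. Working with Markovian randomized policies, they showed that a feasible CRSMDP has a solution and that two truncated problems approximate it. Their proof bounds differences of products of transition matrices for standard costs, and uses a backward recursion for $Q$-factors for RS costs. It then identifies the limits of the truncated feasible regions and applies general propositions on the convergence of infima. Altogether it uses twelve auxiliary results, one of them quoted from \cite{KBKH19}. We know of no later simplification. Our numbering and comparisons refer to the September 2022 arXiv version of \cite{KBKH}; we have not compared with the journal version.

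The contribution of this paper is a simpler proof of the same theorems. We write every cost as the mean of an increasing function of a discounted sum. One observation about trajectories then covers both kinds of cost, both signs of the risk factor and both truncations. It places all the feasible regions between two sublevel sets of a single function. Each approximation theorem thereby reduces to choosing a horizon at which the truncation error falls below one positive number.

The individual devices are familiar. Compactness of the policy space is a classical route to existence \cite{Der,Sch}. The expansion of an RS cost over trajectories appears, for instance, in Singh and Kavitha \cite[Sec.~III]{SK}. Replacing a discounted tail by its extreme values is standard, and is done for unconstrained RS costs in \cite[proof of Thm.~3.1]{BPS}. The use of compactness and strictly feasible points to control perturbed constraints belongs to the stability theory of Evans and Gould \cite{EG}. The maximum function in Subsection \ref{sec_outer} is a common tool of nonlinear programming \cite[Sec.~2.3]{Nes}. We invoke no result from these works or from \cite{KBKH}.

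Section \ref{sec_model} sets up the problems, Section \ref{sec_main} states the theorems, and Section \ref{sec_proofs} derives them from the lemma. The lemma is proved in Appendix \ref{appA}.

\section{Model Framework}\label{sec_model}

Let $\mathcal{S}$ and $\mathcal{A}$ be finite sets of states and actions, and let $p(s'|s,a)$ be the transition probabilities. A \textbf{Markovian randomized (MR)} policy is a sequence $\pi=\{d_t\}_{t=0}^{\infty}$ of decision rules, where $d_t(\cdot|s)$ is the distribution of the action taken in state $s$ at epoch $t$. It is \textbf{ultimately stationary (US)} if this sequence is eventually constant. The set of MR policies is denoted by $\PMR$.

Fix an initial state $x$, a discount factor $\beta\in(0,1)$ and a risk factor $\gamma\in\R\setminus\{0\}$. We write $(X_t,A_t)$ for the state and action at epoch $t$, and $\E^\pi_x$ for expectation under $\pi$ with $X_0=x$. As in \cite{KBKH}, we fix $\delta\in(\beta,1)$ and give $\PMR$ the metric
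\begin{equation}\label{eq_metric}
\mu(\pi,\pi'):=\sup_{t\geq0}\ \delta^t\max_{s\in\mathcal{S}}\sum_{a\in\mathcal{A}}|d_t(a|s)-d'_t(a|s)|.
\end{equation}

\begin{defn}\textbf{[Cost functions:]}
For $c:\mathcal{S}\times\mathcal{A}\to\R$ and $T\in\{1,2,\ldots\}\cup\{\infty\}$, the standard discounted cost and the RS cost with horizon $T$ are
\[
v_{c,T}(\pi):=\E^\pi_x\bigg[\sum_{0\leq t<T}\beta^tc(X_t,A_t)\bigg],\qquad
J_{c,T}(\pi):=\E^\pi_x\Big[e^{\gamma\sum_{0\leq t<T}\beta^tc(X_t,A_t)}\Big].
\]
\end{defn}

\subsection{Problem Statement}

We are given immediate costs $R,C_1,\ldots,C_N$, with $N\geq1$, all bounded in absolute value by $C>0$. The $i$th constraint is $g_i(\pi)\leq b_i$, where $b_i\in\R$ and $g_i$ is either $v_{C_i,\tau_i}$ or $J_{C_i,\tau_i}$, with a finite or infinite horizon $\tau_i$. This list covers all four families of constraints in \cite{KBKH}. The \textbf{maximum constraint violation} and the feasible region are
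\[
h(\pi):=\max_{1\leq i\leq N}\{g_i(\pi)-b_i\},\qquad \F:=\{\pi\in\PMR:h(\pi)\leq0\}.
\]
Abbreviate $J:=J_{R,\infty}$ and $J_T:=J_{R,T}$. The CRSMDP is
\begin{equation}\label{eq_P}\tag{$P$}
\min_{\pi\in\F}J(\pi),
\end{equation}
and its value is $J^*:=\inf_{\F}J$.

Put $K:=C/(1-\beta)$ and, for an integer $T\geq1$, $K_T:=e^{|\gamma|K\beta^T}$. The regions $\F_T^-,\F_T^+\subseteq\PMR$ are obtained from $\F$ by keeping every finite-horizon constraint and replacing every infinite-horizon constraint as follows:
\begin{equation}\label{eq_trunc}
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c}
\F & \F_T^- & \F_T^+\\ \hline
v_{C_i,\infty}\leq b_i & v_{C_i,T}\leq b_i-K\beta^T & v_{C_i,T}\leq b_i+K\beta^T\\
J_{C_i,\infty}\leq b_i & J_{C_i,T}\leq b_i/K_T & J_{C_i,T}\leq b_iK_T
\end{array}
\end{equation}
The two finite-horizon problems of \cite{KBKH} are
\[
(P_T^-):\ \min_{\pi\in\F_T^-}J_T(\pi)\qquad\mbox{and}\qquad (P_T^+):\ \min_{\pi\in\F_T^+}J_T(\pi).
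\]

\section{Main Results}\label{sec_main}

The three theorems of this section are Theorems 3.1, 3.2 and 3.4 of \cite{KBKH}. The first says that the minima above are attained.

\begin{thm}\label{thm_exist}\textbf{[Existence of solutions:]}
If $\F\neq\varnothing$, then \eqref{eq_P} and all the problems $(P_T^+)$, $T\geq1$, have solutions. If $\F^-_{T^*}\neq\varnothing$ for some $T^*\geq1$, then $\F\neq\varnothing$ and all the problems $(P_T^-)$, $T\geq T^*$, have solutions.
\end{thm}

The tightened problems need a further hypothesis, as the example in \cite[App.~D]{KBKH} shows. We call $0$ a \textbf{local minimum value} of $h$ if some policy $\pi$ with $h(\pi)=0$ has a neighbourhood on which $h\geq0$.

\begin{thm}\label{thm_inner}\textbf{[Approximation with tightened constraints:]}
Assume that $\F\neq\varnothing$ and that $0$ is not a local minimum value of $h$. Let $\epsilon>0$. For all sufficiently large $T$, the problem $(P_T^-)$ has a solution, and each of its solutions $\eta$ satisfies
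\[
\eta\in\F\qquad\mbox{and}\qquad 0\leq J(\eta)-J^*<\epsilon.
\]
\end{thm}

The relaxed problems need no such hypothesis, but their solutions may exceed the original bounds slightly.

\begin{defn}\textbf{[$\epsilon$-feasibility:]}
A policy $\pi$ is $\epsilon$-feasible for \eqref{eq_P} if $g_i(\pi)\leq b_i+\epsilon$ for every $i$, that is, if $h(\pi)\leq\epsilon$.
\end{defn}

\begin{thm}\label{thm_outer}\textbf{[Approximation with relaxed constraints:]}
Assume that $\F\neq\varnothing$, and let $\epsilon>0$. For all sufficiently large $T$, each solution $\eta$ of $(P_T^+)$ is $\epsilon$-feasible for \eqref{eq_P} and satisfies
\[
|J(\eta)-J^*|<\epsilon.
\]
\end{thm}

\begin{rem}
Let $T'$ be the largest among $T$ and the finite horizons $\tau_i$. The problems $(P_T^\pm)$ involve only $d_0,\ldots,d_{T'-1}$, so a solution remains a solution when all its later decision rules are replaced by one fixed rule. Both approximation theorems therefore supply US policies, as in \cite[Rem.~3.5]{KBKH}.
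\end{rem}

\section{Proofs of the Main Results}\label{sec_proofs}

\subsection{Proof Outline and Preliminaries}\label{sec_outline}

We need two things: compactness of $\PMR$, and a bound on the effect of truncation.

The terms with $t\geq T$ in \eqref{eq_metric} are at most $2\delta^T$. Hence convergence in $\mu$ is the same as convergence of each of the countably many coordinates $d_t(a|s)\in[0,1]$. A coordinatewise limit of policies is a policy, so the diagonal subsequence argument shows that $\PMR$ is compact.

The effect of truncation is measured by
\[
\rho_T:=2LK\beta^T,\qquad\mbox{where } L:=\max\{1,|\gamma|e^{|\gamma|K}\}.
\]
Note that $\rho_T$ decreases to $0$. The following lemma, proved in Appendix \ref{appA}, is all that we need to know about the costs.

\begin{lem}\label{lem}\textbf{[Truncation:]}
Every standard discounted or RS cost, with finite or infinite horizon, is continuous on $\PMR$. For each $T\geq1$, we have $|J-J_T|\leq\rho_T/2$ on $\PMR$, and
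\begin{equation}\label{eq_chain}
\{h\leq-\rho_T\}\subseteq\F_T^-\subseteq\F_{T+1}^-\subseteq\F\subseteq\F_T^+\subseteq\{h\leq\rho_T\}.
\end{equation}
\end{lem}

In particular, $h$ is continuous. Also, if $\eta$ solves one of the problems $(P_T^\pm)$ and $\sigma$ is feasible for that problem, then
\begin{equation}\label{eq_compare}
J(\eta)\leq J_T(\eta)+\rho_T/2\leq J_T(\sigma)+\rho_T/2\leq J(\sigma)+\rho_T.
\end{equation}
For Theorem \ref{thm_inner} we will take $\sigma$ to be strictly feasible and nearly optimal for \eqref{eq_P}. For Theorem \ref{thm_outer} we will take it to be optimal.

\subsection{Proof of Theorem \ref{thm_exist}}

The regions $\F$ and $\F_T^\pm$ are defined by non-strict inequalities on continuous functions, so they are closed in $\PMR$ and hence compact. The continuous objectives attain their minima on these regions whenever the regions are nonempty. By \eqref{eq_chain}, $\F\subseteq\F_T^+$ for all $T$, and $\F^-_{T^*}\subseteq\F_T^-\subseteq\F$ for all $T\geq T^*$. Both assertions follow. \eop

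\subsection{Proof of Theorem \ref{thm_inner}}

Let $\pi^*$ solve \eqref{eq_P}. Its open neighbourhood $\{J<J^*+\epsilon\}$ contains a policy $\sigma$ with $h(\sigma)<0$. Otherwise we would have $h\geq0\geq h(\pi^*)$ on this neighbourhood, making $0$ a local minimum value of $h$.

For all sufficiently large $T$,
\[
\rho_T<\min\{-h(\sigma),\ J^*+\epsilon-J(\sigma)\}.
\]
Then $\sigma\in\F_T^-$ by \eqref{eq_chain}, so $(P_T^-)$ has a solution by Theorem \ref{thm_exist}. Any solution $\eta$ lies in $\F$ by \eqref{eq_chain}, and \eqref{eq_compare} gives $J^*\leq J(\eta)\leq J(\sigma)+\rho_T<J^*+\epsilon$. \eop

\subsection{Proof of Theorem \ref{thm_outer}}\label{sec_outer}

The continuous function $\max\{h,\ J-J^*+\epsilon\}$ is positive everywhere: its first entry is positive off $\F$, and its second is positive on $\F$. By compactness, it has a minimum $\kappa>0$ on $\PMR$.

For all sufficiently large $T$, we have $\rho_T<\min\{\kappa,\epsilon\}$. Let $\eta$ solve $(P_T^+)$ for such a $T$. By \eqref{eq_chain}, $h(\eta)\leq\rho_T$, so $\eta$ is $\epsilon$-feasible. Since $h(\eta)<\kappa$, the second entry of the maximum must be at least $\kappa$ at $\eta$, whence $J(\eta)>J^*-\epsilon$. Finally, a solution of \eqref{eq_P} lies in $\F_T^+$, so \eqref{eq_compare} gives $J(\eta)\leq J^*+\rho_T<J^*+\epsilon$. \eop

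\begin{rem}
The proof also covers the extension in \cite[Rem.~3.6]{KBKH}, in which each cost has its own discount and risk factors. Form $K$, $K_T$ and $L$ separately for each cost, and let $\rho_T$ be the largest of the resulting numbers $2LK\beta^T$. Appendix \ref{appA} treats one cost at a time, so nothing else changes.
\end{rem}

\section{Conclusions}

The three theorems of \cite{KBKH} follow from compactness of the policy space and one truncation lemma. Finite-horizon costs are polynomials in the policy, which makes the matrix and $Q$-factor estimates unnecessary. The inclusions \eqref{eq_chain} remove the need to identify limits of feasible regions or to prove convergence of optimal values first. The proof also shows that, when $\F\neq\varnothing$, every solution $\eta$ of $(P_T^+)$ satisfies the explicit bounds $h(\eta)\leq\rho_T$ and $J(\eta)\leq J^*+\rho_T$, for every $T$. We have not rederived the auxiliary Lipschitz constants of \cite{KBKH} or considered the numerical solution of $(P_T^\pm)$, since neither enters the theorems.

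\appendix

\section{Proof for the Result from Subsection \ref{sec_outline}}\label{appA}

\textit{Proof of Lemma \ref{lem}.}
Each cost has the form
\[
f_T(\pi)=\E^\pi_x[u(Y_T)],\qquad Y_T:=\sum_{0\leq t<T}\beta^tc(X_t,A_t),\qquad |c|\leq C,
\]
with $T$ finite or infinite. For a standard cost, $u(y)=y$ and $c$ is the immediate cost. For an RS cost, $u(y)=e^{|\gamma|y}$ and $c$ is the immediate cost multiplied by the sign of $\gamma$. In both cases $u$ is increasing and $L$-Lipschitz on $[-K,K]$.

Along every trajectory, the intervals
\[
I_T:=[Y_T-K\beta^T,\ Y_T+K\beta^T],\qquad T=0,1,\ldots,
\]
are nested. Indeed, from $T$ to $T+1$ the centre moves by at most $C\beta^T$, while the radius decreases by $K\beta^T(1-\beta)=C\beta^T$. Hence $Y_\infty\in I_{T+1}\subseteq I_T\subseteq I_0=[-K,K]$.

Apply $u$ and take expectations. The centre of $I_T$ gives $|f_\infty-f_T|\leq\rho_T/2$, which includes the asserted bound on $|J-J_T|$. The endpoints give
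\begin{equation}\label{eq_six}
f_\infty+\rho_T\ \geq\ \overline f_T\ \geq\ \overline f_{T+1}\ \geq\ f_\infty\ \geq\ \underline f_T\ \geq\ f_\infty-\rho_T,
\end{equation}
where $\overline f_T(\pi):=\E^\pi_x[u(Y_T+K\beta^T)]$ and $\underline f_T(\pi):=\E^\pi_x[u(Y_T-K\beta^T)]$.

The pair $(\overline f_T,\underline f_T)$ equals $(f_T+K\beta^T,\ f_T-K\beta^T)$ for a standard cost, and $(K_Tf_T,\ f_T/K_T)$ for an RS cost. Thus \eqref{eq_trunc} replaces a constraint $f_\infty\leq b_i$ by $\overline f_T\leq b_i$ in $\F_T^-$, and by $\underline f_T\leq b_i$ in $\F_T^+$. The six sets in \eqref{eq_chain} therefore require, respectively, that the six terms in \eqref{eq_six} be at most $b_i$, and each requirement implies the next. The same holds for a finite-horizon constraint, whose six terms are $g_i+\rho_T,\ g_i,\ g_i,\ g_i,\ g_i,\ g_i-\rho_T$. Intersecting over the constraints proves \eqref{eq_chain}.

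Finally, for finite $T$, summing over the finitely many trajectories $(x_0,a_0,\ldots,x_{T-1},a_{T-1})$ with $x_0=x$ gives
\[
f_T(\pi)=\sum u\bigg(\sum_{t=0}^{T-1}\beta^tc(x_t,a_t)\bigg)\prod_{t=0}^{T-1}d_t(a_t|x_t)\prod_{t=1}^{T-1}p(x_t|x_{t-1},a_{t-1}).
\]
This is a polynomial in finitely many coordinates of $\pi$, so it is continuous. Its uniform limit $f_\infty$ is then continuous as well. \eop

\end{document}
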